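\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\DeclareMathOperator{\cost}{cost}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{The price of feedback and drift\\in testing for concept shift online}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note determines how quickly concept shift can be detected online when no behaviour of the objects is allowed to cause false alarms. The labels are binary, the objects are $d$-dimensional, and the unknown concept has H\"older smoothness $s$. For all $s$ and $d$, and all numbers of observations before and after the change, we find the smallest detectable shift to within logarithmic factors. We do this for objects that may react to past labels (feedback) and for objects that are arbitrary but do not react (drift). With $n$ observations on each side of the change, the classical rate $n^{-2s/(4s+d)}$ survives feedback if and only if $d\le2s$, and survives drift if and only if $d\le4s$. When $d>2s$, the fastest detection under feedback needs polynomially more past data than learning the concept does.
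\end{abstract}

\section{Introduction}

In online testing we may raise an alarm at any moment, provided the probability of ever raising a false one is small. The hypothesis that the observations are IID can be tested in this way by conformal martingales \cite{Vovk21}, and optimal detection delays have recently been obtained for it \cite{BR}. Often, however, only one kind of violation matters. Vovk \cite{Vovk20} constructs martingales that react to a change in a conditional distribution, a \emph{concept shift}, and ignore changes in the variable being conditioned on. That variable must take finitely many values, and the power of the martingales is studied empirically.

In this note we condition on a continuous multidimensional object $X$. The concept is the conditional distribution of its label $Y$, and we ask what the best possible detector can achieve. Suppose, for example, that $X$ describes a patient and $Y$ says whether a treatment works. We want to hear about a new strain of the disease, and not about a new mix of patients. The mix may change for external reasons, such as the season; we call this \emph{drift}. It may also change because referrals depend on earlier outcomes, perhaps through the very predictor that is being monitored; we call this \emph{feedback}. Validity under drift is the analogue of the guarantee in \cite{Vovk20}. Feedback is known to undermine conformal monitoring \cite{Han}.

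Some assumption about the concept is unavoidable, since otherwise no valid test has nontrivial power \cite{SP,LCK}. We assume H\"older smoothness. Section~\ref{sec:theory} gives the smallest detectable shift under feedback (Theorem~\ref{thm:feedback}) and under drift (Theorem~\ref{thm:drift}), and Section~\ref{sec:examples} works out special cases.

The existing online methods that allow for changing objects need extra information, such as weights describing the covariate shift \cite{WATCH} or a simulator of the concept \cite{Bortolato}. The closest minimax results are for IID batches. Canonne et al.\ \cite{CDKS} and Neykov et al.\ \cite{NBW} test conditional independence given a discrete or a low-dimensional variable; the smoothness assumptions of \cite{NBW} would restrict the covariate shift as well as the concept. Pointwise estimation of the difference between two concepts is studied in \cite{KBRW,HL}, and estimation of the noise variance under rough designs in \cite{AL,DMRW}.

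Several of our tools come from earlier work. The benchmark rate and its proof are Ingster's \cite{IS}, and the role of cells containing four observations goes back to \cite{CDKS}. Our detector for drift adapts the two-scale differences of \cite{DMRW}, and random smooth functions are used to mask a second-order signal in \cite{AL}. The main new steps are an exact simulation of concept shift by feedback (Appendix~\ref{app:feedback}) and a geometric lemma that settles the lower bound under drift for $s>1$ in all dimensions (Appendix~\ref{app:geometry}).

\section{Theory}\label{sec:theory}

We observe $(X_1,Y_1),(X_2,Y_2),\dots$, with objects $X_t\in[0,1]^d$ and labels $Y_t\in\{-1,1\}$. A \emph{concept} is a function $f:[0,1]^d\to[-1,1]$ giving the mean of the label. Fix $s>0$ and $L>0$. Let $\FFF$ be the set of concepts of H\"older norm at most $L$: the derivatives of orders up to $\lceil s\rceil-1$ are bounded by $L$, and those of the top order are H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.

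There are two null hypotheses, and neither restricts the distribution of the objects.
\begin{itemize}
\item \emph{Feedback:} for some $f\in\FFF$ and all $t$,
\[
\Expect(Y_t\mid X_1,Y_1,\dots,X_{t-1},Y_{t-1},X_t)=f(X_t).
\]
\item \emph{Drift:} for some $f\in\FFF$, given the whole sequence of objects, the labels are independent with means $f(X_t)$.
\end{itemize}
Drift is a special case of feedback. A \emph{detector} is a stopping time $\tau$, possibly randomized. It is \emph{valid} at level $\alpha$ if $\Prob(\tau<\infty)\le\alpha$ under every distribution in the null hypothesis.

A \emph{shift at time $n$} is a distribution under which the observations are independent, the first $n$ have object density $p$ and concept $f\in\FFF$, and the rest have object density $q$ and concept $g\in\FFF$. The densities are arbitrary subject to $1/2\le p,q\le2$. The \emph{size} of the shift is the norm of $g-f$ in $L^2([0,1]^d)$.

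Let $m$ be the number of observations after the change, and set
\[
M:=\min(n,m),\qquad N:=\max(n,m).
\]
We say that $\eps_*=\eps_*(n,m)$ is the \emph{critical size} for a null hypothesis if for every $\alpha\in(0,1/3)$ there is $C=C(s,d,L,\alpha)$ such that the following hold with $T:=C(1+\ln N)^C$.
\begin{itemize}
\item[(i)] There is one detector, valid at level $\alpha$, that satisfies $\Prob(\tau\le n+m)\ge1-\alpha$ for all $n,m\ge1$ and all shifts at time $n$ of size at least $T\eps_*$.
\item[(ii)] For every detector valid at level $\alpha$ and all $n,m\ge1$, there is a shift at time $n$ of size at least $\eps_*/T$ under which $\Prob(\tau\le n+m)\le2\alpha$.
\end{itemize}
The detector in (i) knows only $s,d,L,\alpha$. By Ville's inequality, (ii) applies to all test martingales for the null hypothesis, in any filtration.

The benchmark is the classical rate for testing a known concept,
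\[
\eps_0:=M^{-2s/(4s+d)}.
\]

\begin{theorem}\label{thm:feedback}
The critical size under feedback is $\max(\eps_0,\eps_1)$, where
\[
\eps_1:=\min\left(\beta^{1/2},\,(\beta^2/M)^{s/(4s+d)}\right),
\qquad
\beta:=\min\left(m^{-s/d},\,n^{-s/(2s+d)}\right).
\]
\end{theorem}

The number $\beta$ is the amount by which feedback can move the apparent mean of each label without being noticed. It is limited by how densely the new objects cover the cube and by how well the old concept has been learned. A hard shift of size $\eps$ changes the best predictions of the labels by only about $\eps^2\max(1,M\eps^{d/s})^{1/2}$, and $\eps_1$ is the size at which this equals $\beta$.

\begin{remark}
In the shifts that prove (ii) in Theorem~\ref{thm:feedback}, all the objects are independent and uniformly distributed. The price is paid for the mere possibility of feedback.
\end{remark}

\begin{theorem}\label{thm:drift}
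The critical size under drift is $\max(\eps_0,\eps_2)$, where
\[
\eps_2:=(MN^{\kappa})^{-2s/(4s+d+2\kappa d)},\qquad \kappa:=\max(s,1).
\]
\end{theorem}

Equivalently, the critical size under drift solves
\begin{equation}\label{eq:match}
M\min\bigl(1,N\eps^{d/s}\bigr)^{\kappa}=\eps^{-2-d/(2s)}.
\end{equation}
The left-hand side is roughly the number of observations in the smaller sample that can be matched to the larger sample with bias at most $\eps$. The theorem says that we lose only logarithmic factors by discarding the unmatched ones.

Part (i) of both theorems is proved in Appendix~\ref{app:detectors}, and part (ii) in Appendices~\ref{app:feedback}--\ref{app:geometry}.

\section{Examples}\label{sec:examples}

First let $m=n$. Under feedback the critical size is $\eps_0$ for $d\le2s$ and
\[
n^{-s(2s+d)/(d(4s+d))}\quad\text{for }d>2s.
\]
Under drift it is $\eps_0$ for $d\le4s$, while for $d>4s$ it is
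\[
n^{-4s/(4s+3d)}\quad\text{if }s\le1,\qquad
n^{-2s(s+1)/(4s+d+2sd)}\quad\text{if }s>1.
\]
Ignoring logarithms, a shift of size $\eps$ requires $n=\eps^{-x}$ observations, with $x$ given below. The last column is the exponent $2+d/s$ for learning a concept to accuracy $\eps$.
\begin{center}
\begin{tabular}{cc|cccc}
$s$&$d$&known concept&drift&feedback&learning\\\hline
1&2&3&3&3&4\\
1&3&3.5&3.5&4.2&5\\
1&8&6&7&9.6&10\\
2&16&6&$22/3$&9.6&10
\end{tabular}
\end{center}

In monitoring, the history is usually much longer than the delay we can tolerate. The ideal delay is $m=\eps^{-2-d/(2s)}$, and the theorems tell us how much history is needed to attain it.

\begin{corollary}
Let $\eps<1$ and $m=\eps^{-2-d/(2s)}$. Under drift, $\eps_*\le\eps$ if and only if $n\ge\max(m,\eps^{-d/s})$. Under feedback, the condition is $n\ge m$ when $d\le2s$, and
\[
n\ge\bigl(\eps^{-2-d/s}\bigr)^{\min(2,\,1+d/(4s))}\quad\text{when }d>2s.
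\]
\end{corollary}

\begin{proof}
The inequality $\eps_0\le\eps$ means $n\ge m$. The claim for drift now follows from \eqref{eq:match}. For $n\ge m$, the inequality $\eps_1\le\eps$ means $\beta\le\eps^{\min(2,1+d/(4s))}$, and $m^{-s/d}$ satisfies this bound exactly when $d\le2s$.
\end{proof}

For Lipschitz concepts in dimension $8$, the ideal delay $\eps^{-6}$ needs a history of length $\eps^{-8}$ under drift and $\eps^{-20}$ under feedback, although $\eps^{-10}$ observations suffice for learning.

\section{Conclusion}

We have found the price of telling concept shift apart from drift and from feedback, for all dimensions, degrees of smoothness, and sample sizes. Our results leave logarithmic factors undetermined and assume that $s$ and $L$ are known. The lower bound in Theorem~\ref{thm:drift} uses validity for every sequence of objects; it is not claimed for detectors that need only be valid when the objects are IID within each period.

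\appendix
\section{Proof of part (i) of Theorems~\ref{thm:feedback} and~\ref{thm:drift}}\label{app:detectors}

The following conventions apply to all the appendices. The positive constants $c$ and $C$ depend only on $s,d,L$ and may change from line to line. Put
\[
\ell:=\ell_0+\ln(n+m),\qquad T:=\ell^A.
\]
It suffices to prove (i) and (ii) with a constant multiple of this $T$. We write $x\lesssim y$ for $x\le Cy$, $x\asymp y$ for $x\lesssim y\lesssim x$, and $x\preceq y$ for $x\le\ell^Cy$. First $A$ and then $\ell_0$ are chosen large; the implied constants do not depend on them. In particular, $T\le e^\ell$. A quantity is \emph{negligible} if this choice makes it as small as we wish, uniformly in $n$ and $m$. An \emph{$r$-cube} is a dyadic subcube of $[0,1]^d$ of side $r$; all side lengths are rounded to powers of $2$.

Since $\beta\le N^{-s/(2s+d)}\le M^{-s/(2s+d)}$, we have
\begin{equation}\label{eq:beta}
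\beta\le\eps_1\le M^{-s/(2s+d)}.
\end{equation}
Let $\eta_t$ be $Y_t$ minus its conditional mean. If each $a_t$ is determined before $Y_t$ is drawn, the Hoeffding--Azuma inequality gives, for $v,x>0$,
\begin{equation}\label{eq:azuma}
\Prob\Bigl(\exists t:\ \Bigl|\sum_{u\le t}a_u\eta_u\Bigr|\ge\sqrt{2vx},\ \sum_{u\le t}a_u^2\le v\Bigr)\le2e^{-x}.
\end{equation}

For each $(n,m)$ we will construct a test based on the first $n+m$ observations. It will reject with probability at most $e^{-4\ell}\le\alpha(n+m)^{-4}$ under the null hypothesis, and at least $1-\alpha$ under shifts at time $n$ of size at least $\eps:=T\eps_*$. The detector stops when one of these tests rejects; it is valid by the union bound. We may assume $\eps\le2$, and so $M\ge T^2/4$. Write $\Delta:=g-f$, with $\Delta=0$ under the null hypothesis.

\subsection*{Replicas}

We need to imitate a label at a point $x$ by labels at nearby points, fixing each weight before the corresponding label is seen. We use Kaczmarz's iteration \cite{SV}; similar predictable weights appear in \cite{DMST}.

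Let $x$ and $x'$ lie in an $r$-cube, and let $\phi(u)$ be the vector of all monomials in $(u-x)/r$ of degree less than $s$. A \emph{batch} is a sequence $x_1,\dots,x_J$ of $J:=\lceil\ell^2\rceil$ objects in the cube. Starting from $v_0:=\phi(x)$ (first kind) or $v_0:=\phi(x)-\phi(x')$ (second kind), set
\[
w_i:=\langle v_{i-1},\phi(x_i)\rangle/|\phi(x_i)|^2,\qquad v_i:=v_{i-1}-w_i\phi(x_i).
\]
The \emph{replica} is the sum of the labels in the batch with weights $w_i$. It \emph{succeeds} if $|v_J|\le r^s|v_0|$.

\begin{lemma}\label{lem:replica}
Always $\sum_iw_i^2\le|v_0|^2\lesssim1$. If the replica succeeds, then for every $f\in\FFF$ the sum $\sum_iw_if(x_i)$ equals
\[
f(x)+O(\ell r^s)\qquad\text{or}\qquad f(x)-f(x')+O\bigl(\ell r^s(|x-x'|/r)^{\min(s,1)}\bigr),
\]
according to its kind. If the $x_i$ are independent with densities at least $r^{-d}/4$ on the cube, the replica fails with probability at most $r^{-2s}e^{-c\ell^2}$.
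\end{lemma}

\begin{proof}
We have $|v_{i-1}|^2-|v_i|^2=w_i^2|\phi(x_i)|^2\ge w_i^2$, which gives the first claim and $\sum_i|w_i|\lesssim\ell|v_0|$. By Taylor's formula, $f(u)=\langle\theta,\phi(u)\rangle+O(|u-x|^s)$ with $|\theta|\lesssim1$. As $\sum_iw_i\phi(x_i)=v_0-v_J$, success implies
\[
\sum_iw_if(x_i)=\langle\theta,v_0\rangle+O(\ell r^s|v_0|).
\]
For the second kind, $|v_0|\lesssim|x-x'|/r$, and $v_0=0$ if $s\le1$. This proves the second claim. For random $x_i$, linear independence of the monomials gives $\Expect|v_i|^2\le(1-c)\Expect|v_{i-1}|^2$, and Markov's inequality gives the last claim.
\end{proof}

\subsection*{Contrasts}

Divide $[0,1]^d$ into $B=H^{-d}$ \emph{bins} of side $H\asymp\eps^{1/s}$; the small implied constant will be fixed below. From one of the two samples take two disjoint \emph{groups} of consecutive observations. Their sizes are independent Poisson variables with mean $M/\ell^3$, drawn in advance. We turn members $(X_t,Y_t)$ of the groups into \emph{contrasts} located at $X_t$ in one of three ways.

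\medskip
(a) \emph{Feedback with $\beta=m^{-s/d}$.} Take the groups from the first $n$ observations, and let $r^d\asymp\ell^5/m$. In each $r$-cube, cut the objects arriving after time $n$ into consecutive batches, and assign these in turn to the members of the groups in that cube. The contrast is $Y_t$ minus the replica of the first kind for $x=X_t$.

(b) \emph{Feedback with $\beta<m^{-s/d}$.} Now $M=m$. Let $r\asymp\beta^{1/s}$, so that $nr^d\asymp\beta^{-2}\gtrsim T^2$ by \eqref{eq:beta}. In each $r$-cube, cut the first $n$ objects into consecutive batches and keep the first $R:=\lfloor nr^d/(4J)\rfloor$. For $x$ in a grid of mesh $1/n$, let $\hat f(x)$ be the average of the $R$ replicas of the first kind for $x$. Extend $\hat f$ by rounding to the grid. By Lemma~\ref{lem:replica} and \eqref{eq:azuma}, outside an event of probability $e^{-5\ell}$, success of all these replicas implies
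\[
\sup|\hat f-f|\lesssim\ell\beta+\sqrt{\ell/R}\preceq\beta.
\]
Take the groups from the last $m$ observations. The contrast is $Y_t-\hat f(X_t)$.

(c) \emph{Drift.} Take the groups from the smaller sample. From the first half of the larger sample take two disjoint sets of \emph{partners}, one for each group, with independent Poisson sizes of mean $N/8$. Let
\[
r^d\asymp\ell^5/N,\qquad \delta\asymp N^{-1/d}\min(1,\eps_*N^{s/d})^{1/\min(s,1)}.
\]
Then $\delta\le\min(r,H)$ and $N\delta^d\asymp\min(1,N\eps_*^{d/s})^\kappa$. For each group, and each $\delta$-cube containing both a member and a partner of that group, take the first member $(X_t,Y_t)$ and the first partner $(X_u,Y_u)$ in it. The contrast is $Y_t-Y_u$ minus a replica of the second kind for $(x,x')=(X_t,X_u)$. Each replica uses a fresh batch from the second half of the larger sample.

\medskip
The construction \emph{fails} if we run out of observations or a replica fails. Under a shift this has negligible probability, by Lemma~\ref{lem:replica} and Chernoff's bound. Indeed, with high probability every $r$-cube in (a) and (c) needs $O(\ell^2)$ batches and has at least $c\ell^5$ objects available, and every $r$-cube in (b) has at least $nr^d/4$ objects.

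Each contrast is the sum of its \emph{noise} $\sum_uw_u\eta_u$ and the remainder, its \emph{signal}; in (b) the noise is just $\eta_t$. For each contrast $\sum_uw_u^2\lesssim1$, and no $\eta_u$ enters two contrasts. The weights are functions of the objects and the Poisson sizes, and in (a) and (b) the only objects affecting $w_u$ are $X_1,\dots,X_u$. Barring failure and the exceptional event in (b), every signal is within $b$ of $\pm\Delta(X_t)$, with a common sign. Here $b$ is a known number, with $b\preceq\beta$ in (a) and (b) and $b\preceq\eps_*$ in (c).

Let $K_j$ and $K'_j$ be the numbers of contrasts from the two groups in bin $j$. Under a shift (continuing the samples beyond their ends if necessary), all these counts are independent, with means $\asymp k$ and variances $\lesssim k$. Here $k:=MH^d/\ell^3$ in (a) and (b), and $k:=MN\delta^dH^d/\ell^3$ in (c). The definitions of $\eps_*$, together with \eqref{eq:match} and \eqref{eq:beta}, give
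\begin{equation}\label{eq:tuning}
b\preceq\eps/T,\qquad T^2\preceq k\sqrt B\,\eps^2,
\end{equation}
and in (a) and (b) also
\begin{equation}\label{eq:tuning2}
b\preceq T^{-2}\eps^2\max(1,k)^{1/2}.
\end{equation}

\subsection*{The test}

Let $U_j=Z_j+D_j$ be the sum of the contrasts from the first group in bin $j$, split into noise and signal. Define $U'_j=Z'_j+D'_j$ in the same way for the second group. Put $V:=\sum_jK_jK'_j$ and $W_j:=K_jK'_j(K_j+K'_j)$. Let $W:=\sum_j\sqrt{W_j}$ under feedback and $W:=(\sum_jW_j)^{1/2}$ under drift. We reject if the construction does not fail and
\begin{equation}\label{eq:test}
\sum_jU_jU'_j>C\ell\sqrt V+Cb\sqrt\ell\,W+b^2V.
\end{equation}

\emph{Validity.} Under drift we condition on all the objects, so that \eqref{eq:azuma} applies in all three cases. Each of the following bounds holds outside an event of probability $e^{-5\ell}$. By \eqref{eq:azuma} and the union bound over $j$ and the possible counts, all partial sums of $Z_j$ are $O(\sqrt{\ell K_j})$, and similarly for $Z'_j$.

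Since no label enters two noises, $\sum_jZ_jZ'_j=\sum_ua_u\eta_u$, where $a_u$ is $w_u$ times the current partial sum of the noise of the other group in the same bin. By the previous bound, $\sum_ua_u^2\lesssim\ell V$. Applying \eqref{eq:azuma} for each possible value of $V$ gives $|\sum_jZ_jZ'_j|\lesssim\ell\sqrt V$.

If the construction does not fail, $|D_j|\le bK_j$ and $|D'_j|\le bK'_j$. Hence $\sum_jD_jD'_j\le b^2V$ and
\[
\Bigl|\sum_j(Z_jD'_j+Z'_jD_j)\Bigr|\lesssim b\sqrt\ell\,W.
\]
Under feedback this holds term by term. Under drift it follows from \eqref{eq:azuma}, because the signals are fixed by the objects. So the probability of rejection is at most $e^{-4\ell}$.

\emph{Power.} Let $\Delta_j$ be a value of $\Delta$ of largest modulus on the closure of bin $j$, and $\omega_j$ the oscillation of $\Delta$ there. Then $S:=\sum_j\Delta_j^2\ge B\eps^2$.

Group the bins into cubes of side $H/\rho$, where $\rho$ is a small constant, and choose $H$ so that $(H/\rho)^s\asymp\rho\eps$. On each such cube $\Delta$ is within $O(\rho\eps)$ of a polynomial of degree less than $s$. By equivalence of norms on polynomials, $\omega_j^2\lesssim\rho^2(\overline{\Delta^2}+\eps^2)$, where the bar denotes the average over the cube. Therefore $\sum_j\omega_j^2\lesssim\rho^2S$.

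Barring failure and the exceptional event in (b),
\[
\sum_jD_jD'_j\ge\Gamma:=\sum_jK_jK'_j\bigl(\Delta_j^2/2-3(\omega_j+b)^2\bigr).
\]
For small enough $\rho$ we get $\Expect\Gamma\gtrsim k^2S$, and the variance of $\Gamma$ is $O((k^2+k^3)S)$. Given the objects, the Poisson sizes, and $\hat f$, the noises are independent and centred. So, on the same event, $\sum_j(Z_jD'_j+Z'_jD_j)$ has second moment $O((k^2+k^3)S)$ and $\sum_jZ_jZ'_j$ has second moment $O(k^2B)$.

As for the threshold, $\Expect V\lesssim k^2B$. Under drift $\Expect W\lesssim\sqrt{(k^2+k^3)B}$. Under feedback $\Expect W\lesssim k^2B\max(1,k)^{-1/2}$; here we use $\sqrt{W_j}\le W_j$ when $k\le1$. By \eqref{eq:tuning}, \eqref{eq:tuning2}, and $S\ge B\eps^2$, each of
\[
\sqrt{(k^2+k^3)S},\qquad k\sqrt B,\qquad b^2k^2B,\qquad b\Expect W
\]
is $\preceq k^2S/T$. The inequalities of Chebyshev and Markov show that \eqref{eq:test} holds outside an event of negligible probability. \qed

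\section{Proof of part (ii) of Theorem~\ref{thm:feedback}}\label{app:feedback}

It suffices to find a mixture $Q$ of shifts of size $\gtrsim\eps:=\eps_*/T$ whose total variation distance from a mixture of null distributions, on the first $n+m$ observations, is negligible. When $n=m$, we regard the first sample as the smaller one.

Fix a nonzero smooth function with values in $[0,1]$ supported in the interior of the left half of the unit cube, and let $\psi_j$ be its rescaled copy in the $j$th bin of side $H$. Choose $H\asymp\eps^{1/s}$ so that $\sum_jc_j\psi_j$ has H\"older norm at most $L/2$ whenever all $|c_j|\le2\eps$. Put $\Delta_\xi:=\eps\sum_j\xi_j\psi_j$, where the $\xi_j$ are independent random signs. Fix also a smooth cutoff with values in $[0,1]$ whose rescaled copy $\chi_I$, for a cube $I$, equals $1$ on $I$ and vanishes outside the concentric cube $2I$ of twice the side.

\subsection*{The case $\eps_*=\eps_0$}

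This case is classical, and the argument serves for both theorems. Let all the objects be uniform, and let the concept be $\Delta_\xi$ in the smaller sample and $0$ in the larger one. The $\chi^2$ divergence from the null distribution with concept $0$ satisfies
\[
1+\chi^2=\Expect\bigl(1+\langle\Delta_\xi,\Delta_{\xi'}\rangle\bigr)^M\le\exp(CM^2\eps^4H^d)\le\exp(CT^{-4}),
\]
where $\xi'$ is an independent copy of $\xi$. So it is negligible.

\subsection*{The case $\eps_*=\eps_1$}

Informally, the idea is as follows. The null concept has small random ripples, which are known to the mechanism choosing the objects. The mechanism favours crests when it wants the next label to look positive, and troughs otherwise. To an observer who does not know the ripples, the objects look uniform. In the language of \cite{AM}, the mechanism splits the observer's posterior distribution, and we need to show that it can keep doing so.

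Enumerate the $h$-cubes by $i$, let $\chi_i$ be their cutoffs, and for a vector $\theta$ of signs put
\[
f_\theta:=a\sum_i\theta_i\chi_i,\qquad a:=ch^s,\qquad h\asymp(\beta/\sqrt T)^{1/s}.
\]
Here $c$ is so small that $f_\theta$ has H\"older norm at most $L/2$. With $\bar k:=\max(1,MH^d)$, the definitions and \eqref{eq:beta} give
\begin{equation}\label{eq:small}
\begin{gathered}
a\asymp\beta/\sqrt T,\qquad mh^d\lesssim T^{-d/(2s)},\qquad Na^2h^d\lesssim1/T,\\
\eps^2\bar k\lesssim T^{-2},\qquad\eps^2\bar k^{1/2}\lesssim\beta/T^2.
\end{gathered}
\end{equation}
The \emph{variation} of a function $R(\theta)$ is the largest change in it caused by flipping one sign. Our posterior distributions will have the form
\begin{equation}\label{eq:form}
\pi(\theta)\propto\exp\Bigl(\sum_i\lambda_i\theta_i+R(\theta)\Bigr),\qquad|\lambda_i|\le1.
\end{equation}

\begin{lemma}\label{lem:split}
There are $\rho_0,C_0>0$, depending only on $d$, with the following property. Let $\pi$ have the form \eqref{eq:form} with $R$ of variation at most $\rho_0-C_0h^d$, and let $\mu:[0,1]^d\to[-a/2,a/2]$ be measurable. Then there are distributions $\pi_x$, $x\in[0,1]^d$, such that
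\[
\int\pi_x\dd x=\pi,\qquad\sum_\theta\pi_x(\theta)f_\theta(x)=\mu(x).
\]
Each $\pi_x$ has the form \eqref{eq:form} with new $\lambda_i$ and with $R+R'$ in place of $R$, where $R'$ has variation at most $C_0h^d$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the compact convex set of functions $R'$ that have variation at most $C_0h^d$ and vanish at $(1,\dots,1)$. Let $I(x)$ be the set of the at most $3^d$ indices with $\chi_i(x)\ne0$. For $R'\in\mathcal K$ and $\nu\in[-1,1]$ consider the distribution proportional to
\begin{equation}\label{eq:tilt}
\pi(\theta)e^{R'(\theta)}\exp\sum_{i\in I(x)}(\nu\chi_i(x)-\lambda_i)\theta_i.
\end{equation}
It has the required form. Given the other signs, each $\theta_i$ with $i\in I(x)$ has mean within $\rho_0$ of $\tanh(\nu\chi_i(x))$. Some $\chi_i(x)$ equals $1$. So for $\nu=1$ the mean of $f_\theta(x)$ is at least $a(\tanh1-3^d\rho_0)\ge a/2$, if $\rho_0$ is small. Likewise, it is at most $-a/2$ for $\nu=-1$.

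This mean is strictly increasing in $\nu$, since \eqref{eq:tilt} is an exponential family with statistic $f_\theta(x)/a$. Hence it equals $\mu(x)$ for a unique $\nu$, which depends continuously on $R'$. Write the resulting distribution as $\pi_x=\pi e^{R'}u_x$.

The last exponent in \eqref{eq:tilt} is at most $2\cdot3^d$ in modulus. So all the numbers $u_x(\theta)$, over all $x$ and $\theta$, agree up to a factor depending only on $d$. Also, $u_x$ depends on a given $\theta_i$ only for $x$ in a set of volume at most $(2h)^d$. Thus, for $\bar u:=\int u_x\dd x$, the variation of $\ln\bar u$ is at most $C_0h^d$, with $C_0$ depending only on $d$.

It follows that $R'\mapsto\ln\bar u(1,\dots,1)-\ln\bar u$ is a continuous map of $\mathcal K$ into itself. By Brouwer's theorem it has a fixed point. There $\int\pi_x\dd x=\pi e^{R'}\bar u$ is proportional to $\pi$, and so equal to $\pi$.
\end{proof}

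Define $Q$ as follows. All the signs $\theta_i$ and $\xi_j$ are independent and uniform, and so are the objects. The concept is $f_\theta$ in the larger sample and $f_\theta+\Delta_\xi$ in the smaller one. Let $\mu_t(x)$ be the mean of $Y_t$ under $Q$ given the earlier observations and $X_t=x$.

Set $n_0:=n$ if $n>m$ and $n_0:=0$ otherwise. The \emph{window} $\{n_0+1,\dots,n+m\}$ has length at most $2m$ and contains the smaller sample. We claim that, outside an event of negligible $Q$-probability:
\begin{itemize}
\item[(1)] the support of each $\chi_i$ receives $O(\ell)$ objects during the window;
\item[(2)] the log-likelihood of $\theta$ after $n_0$ observations has variation at most $\rho_0/2$;
\item[(3)] $\sup_x|\mu_t(x)|\le a/2$ for all $t$ in the window.
\end{itemize}
Chernoff's bound gives (1). It also shows that the support of each $\chi_i$ receives $O(Nh^d+\ell)$ objects in all, and each bin receives $O(\ell\bar k)$ objects of the smaller sample.

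Consider one sign, with amplitude $e$ and shape $\varphi$. Thus $(e,\varphi)$ is either $(a,\chi_i)$, acting on all observations, or $(\eps,\psi_j)$, acting on the smaller sample. Let $F_u$ bound the modulus of the concept at time $u$: it is $Ca$ in the larger sample and $C(a+\eps)$ in the smaller one. Whatever the values of the other signs, the conditional log-odds of our sign after $t$ observations are
\[
2e\sum_{u\le t}Y_u\varphi(X_u)+O\Bigl(e\sum_uF_u\varphi(X_u)\Bigr),
\]
the sums being over the observations on which it acts. Let $K$ of those fall in the support of $\varphi$. By \eqref{eq:azuma}, with high probability the log-odds are $O(e\sqrt{\ell K}+e\sum_uF_u\varphi(X_u))$, for all signs and all $t$ simultaneously.

By \eqref{eq:small} this bound is $\preceq T^{-1/2}$ for $\theta_i$, which gives (2). For $\xi_j$ it is $\preceq\eps\bar k^{1/2}+\eps(a+\eps)\bar k$. The same bounds apply to the posterior means of the signs, and so
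\[
|\mu_t(x)|\preceq aT^{-1/2}+\eps^2\bar k^{1/2}+\eps^2(a+\eps)\bar k\preceq aT^{-1/2}.
\]
This gives (3).

Now we define the null mixture $P$. Draw $\theta$ uniformly, and give every label the conditional mean $f_\theta(X_t)$. The first $n_0$ objects are uniform. At a time $t$ in the window, let $\pi$ be the posterior distribution of $\theta$ under $P$ given the earlier observations. If (1)--(3) have not yet been violated, apply Lemma~\ref{lem:split} to $\pi$ and $\mu_t$, and draw $X_t$ from the density
\[
x\mapsto\pi_x(\theta)/\pi(\theta).
\]
After a violation, or after the window, use uniform objects. The map in the proof of the lemma is continuous in $R'$ and measurable in the history, so its fixed point can be chosen measurably \cite[Chapter~18]{AB}. For each $\theta$ we obtain a distribution satisfying the feedback hypothesis.

Under $P$, given the earlier observations, $X_t$ is uniform, and the posterior given $X_t=x$ is $\pi_x$. Hence $Y_t$ has conditional mean $\mu_t(X_t)$, exactly as under $Q$.

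It remains to check that the lemma stays applicable. At time $n_0$ the form \eqref{eq:form} holds with $\lambda=0$, and (2) bounds the variation. Each later step adds $R'+\ln(1+Y_tf_\theta(X_t))$ to $R$. The second term depends on $\theta_i$ only if $\chi_i(X_t)\ne0$, and then flipping $\theta_i$ changes it by $O(a)$. By (1), the variation of $R$ never exceeds $\rho_0/2+2mC_0h^d+O(a\ell)$, which is less than $\rho_0-C_0h^d$ by \eqref{eq:small}.

Thus $P$ and $Q$ coincide on the event that (1)--(3) hold, and their distance is negligible. \qed

\section{Proof of part (ii) of Theorem~\ref{thm:drift}}\label{app:drift}

We may assume $\eps_2>\eps_0$. Then \eqref{eq:match} gives $N\eps_2^{d/s}<1$. In particular $M\eps_0^{d/s}<1$, which forces $d>4s$. Let $\eps:=\eps_2/T$, keep the notation $H,\psi_j,\chi_I$ of Appendix~\ref{app:feedback}, and let $r\asymp N^{-1/d}$, so that $H\le r$.

A detector valid under drift is valid for each fixed sequence of objects. We may therefore choose the null mixture after seeing the objects. We will design a shift that is invisible in sparsely populated bins, imitate it in most of the other bins by reweighting a smooth random background, and show that the remaining bins carry too little information.

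\subsection*{The shifts}

Set $J:=\lceil2s\rceil+1$. To each dyadic cube $I$, with side $\rho\in[H,r]$ and centre $c_I$, attach the \emph{atoms}
\[
x\mapsto\rho^s\bigl((x-c_I)/\rho\bigr)^\gamma\chi_I(x),\qquad|\gamma|\le J,
\]
where $\gamma$ is a multi-index. Enumerate all atoms as $\varphi_i$. The \emph{background} is $f_0:=\ell^{-2}\sum_i\theta_i\varphi_i$, with the $\theta_i$ independent and uniform on $[-1,1]$. There are $O(\ell)$ scales, so $f_0$ has H\"older norm $O(1/\ell)$.

Let $\xi_j,\zeta_j$ be further independent random signs, and $q_j:=1+\zeta_j/2$. In the larger sample the objects are uniform and the concept is $f_0+\eps\sum_j\xi_j\psi_j$. In the smaller sample the density is $q_j$ on the left half of bin $j$ and $2-q_j$ on its right half, and the concept is $f_0+\eps\sum_j\xi_j\psi_j/q_j$. This defines a mixture $Q$ of shifts of size $\gtrsim\eps$.

Condition on the objects. Neglecting an event of negligible probability, assume that each $r$-cube contains $O(\ell)$ of them. The variables $\theta_i,\xi_j,\zeta_j$ remain independent, and only the $\zeta_j$ change their distributions.

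We work in the commutative real algebra generated by $z_1,\dots,z_{n+m}$ subject to $z_t^2=0$. For a function $\varphi$, write $[\varphi]:=\sum_t\varphi(X_t)z_t$. The distribution of the labels is determined by its \emph{transform} $\Expect\prod_t(1+Y_tz_t)$. For independent labels with means $\mu_t$ the transform is $\exp\sum_t\mu_tz_t$. So under $Q$ it is
\begin{equation}\label{eq:transform}
\Expect\exp[f_0]\cdot\prod_jG_j,\qquad G_j:=\Expect\cosh\Bigl(\eps\sum_tb_t\psi_j(X_t)z_t\Bigr),
\end{equation}
where $b_t=1$ in the larger sample and $b_t=1/q_j$ in the smaller one.

Call a bin \emph{crowded} if it contains at least four objects, at least two of them from the smaller sample.

\begin{lemma}\label{lem:plain}
If bin $j$ is not crowded, then $G_j=\cosh(\eps c_j[\psi_j])$ for some $c_j\in[0,2]$.
\end{lemma}

\begin{proof}
Suppose the bin has at most one object from the smaller sample. That object matters only if it is in the left half. Then the posterior of $\zeta_j$ is proportional to $q_j$, and the posterior mean of $1/q_j$ is $1$. The hyperbolic cosine in \eqref{eq:transform} is affine in each $b_t$, so we can take $c_j=1$.

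Otherwise the bin has at most three objects, and $G_j$ has degree at most $2$. We need $\Expect(b_tb_u)$ to be the same for all pairs in the left half; this value is then $c_j^2$. The only nontrivial case is where the left half has two objects from the smaller sample and one from the larger. Then the posterior is proportional to $q_j^2$, and both $1/q_j$ and $1/q_j^2$ have posterior mean $4/5$.
\end{proof}

Put $\lambda:=\eps^{-2}\ell^{-5J-6}$. A crowded bin is \emph{good} if it contains at most $J$ objects and, for any two of them, $z_tz_u$ can be written as a quadratic form in the $[\varphi_i]$ with the following properties. The form uses only atoms attached to cubes containing the bin, and the moduli of its coefficients sum to at most $\lambda$. The other crowded bins are \emph{bad}.

\begin{lemma}\label{lem:bad}
The expected number of bad bins is $\preceq M^2H^d(NH^d)^{2\kappa}$.
\end{lemma}

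This is proved in Appendix~\ref{app:geometry}.

\subsection*{Removing the bad bins}

Let $Q'$ be obtained from $Q$ by deleting the terms with $\psi_j$ from both concepts in all bad bins. Given the objects and $f_0$, the labels in different bins are independent under both distributions. For one bad bin,
\[
1+\chi^2=\Expect\prod_t\Bigl(1+\frac{e_te'_t}{1-f_0(X_t)^2}\Bigr)\le\cosh(C\ell\eps^2).
\]
Here $(e_t)$ and $(e'_t)$ are independent copies of the deleted terms, and the odd-order terms of the product vanish by symmetry. Pinsker's and Jensen's inequalities, with Lemma~\ref{lem:bad}, bound the squared total variation distance (apart from the neglected event) by a quantity
\[
\preceq\eps^4M^2H^d(NH^d)^{2\kappa}\lesssim T^{-4}.
\]
It remains to show that, given the objects, $Q'$ is a mixture of null distributions.

\subsection*{Imitating the good bins}

Write $v_i:=\ell^{-2}[\varphi_i]$. The support of an atom contains at most $D=O(\ell)$ objects, so $\exp[f_0]=\exp\sum_i\theta_iv_i$ is a polynomial of degree at most $D$ in each $\theta_i$.

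For a polynomial $P$ of degree at most $D$ on $[-1,1]$, the Markov brothers' inequality states that $\max|P'|\le D^2\max|P|$. It implies $\max|P|\le8D^2\Expect|P(\theta)|$ for uniform $\theta$. Hence $|\Expect P^{(k)}(\theta)|\le\ell^{5k}\Expect|P(\theta)|$ for $k\ge1$. By the Hahn--Banach theorem there are functions $w_k$ such that
\[
|w_k|\le\ell^{5k},\qquad\Expect\bigl(w_k(\theta)P(\theta)\bigr)=\Expect P^{(k)}(\theta)
\]
for all such $P$. In particular $\Expect w_k(\theta)=0$ for $k\ge1$. Put $w_0:=1$. For every multi-index $\gamma$,
\begin{equation}\label{eq:weights}
\Expect\Bigl(\prod_iw_{\gamma_i}(\theta_i)\exp[f_0]\Bigr)=v^\gamma\,\Expect\exp[f_0].
\end{equation}

For a good bin, $G_j-1$ is a sum of $O(1)$ monomials. Each is a product of $k$ pairs $z_tz_u$, where $1\le k\le J/2$, with a coefficient at most $(2\eps)^{2k}$. So $G_j=1+P_j(v)$ for a polynomial $P_j$ of degree at most $J$ without constant term, the moduli of whose coefficients sum to $O(\eps^2\lambda\ell^4)=O(\ell^{-5J-2})$.

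For each $r$-cube, expand the product of the $1+P_j$ over its $O(\ell)$ good bins, and replace each monomial $v^\gamma$ by $\prod_iw_{\gamma_i}(\theta_i)$. The result is a function of $\theta$ with mean $1$ that differs from $1$ by at most $(1+C\ell^{-2})^{C\ell}-1<1$. Different $r$-cubes involve different coordinates of $\theta$, so the product of these functions is a probability density. By \eqref{eq:weights}, reweighting $\theta$ by this density multiplies $\Expect\exp[f_0]$ by the product of the $G_j$ over the good bins.

Take the reweighted background and add $\eps\sum_j\xi_jc_j\psi_j$, the sum being over the bins that are not crowded. We obtain a random concept in $\FFF$, which we use in both samples. By Lemma~\ref{lem:plain}, the resulting transform is \eqref{eq:transform} without the factors of the bad bins. This is the transform of $Q'$. \qed

\section{Proof of Lemma~\ref{lem:bad}}\label{app:geometry}

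Given $\zeta$, the objects are independent with bounded densities. A bin is therefore crowded with probability $O(M^2N^2H^{4d})$, which proves the lemma for $s\le1$. From now on $s>1$. As $d>4s$, we have $d\ge5$ and $4\le J\le d/2+2$.

Consider points $x_1,\dots,x_k\in[-1,1]^d$, where $4\le k\le J$, and the corresponding algebra. The \emph{cost} of a representation $\sum_i[\varphi_i][\varphi'_i]$ by polynomials of degree at most $J$ is $\sum_i\|\varphi_i\|\|\varphi'_i\|$, where $\|\cdot\|$ is the sum of the moduli of the coefficients. Let $\cost(x_1,\dots,x_k)$ be the infimum of the costs of representations of $z_1z_2$.

\begin{lemma}\label{lem:geometry}
Let $p:=d/2-1/\ell$ and $0<\eta\le1$. For each $x_1$,
\[
\int\cost(x_1,\dots,x_k)^{2p}\dd x_2\cdots\dd x_k\preceq\eta^d,
\]
where the integral is over the configurations with $|x_i-x_1|\le\eta\sqrt d$ for $i=2,3,4$.
\end{lemma}

\begin{proof}
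We construct two representations and integrate the geometric mean of their costs. We may assume that the points are affinely independent. Let $t_j:=\max(|x_j-x_1|,|x_j-x_2|)$. At the price of a constant factor, renumber the points so that $t_3\le\dots\le t_k$. The first four points then have diameter $\asymp t_4\lesssim\eta$.

Take a minimum spanning tree of these four points. Among its pairs of adjacent edges, choose one for which the sine $\theta$ of the angle is largest. Name the points $o,a,b,e$ so that this pair is $oa,ob$; the third edge attaches the leaf $e$. Let $l_a,l_b,l_e$ be the lengths of the edges and $\nu_a,\nu_b,\nu_e$ their unit directions. All three directions are within $O(\theta)$ of $\pm\nu_a$. Let $\theta'$ be the distance from $\nu_e$ to the span of $\nu_a$ and $\nu_b$. Let $1/G$ be the product of the two smallest edge lengths.

In Steps 1 and 2 we work in the algebra of these four points. We rescale their diameter to $1$, so that $G\asymp1/(l_al_bl_e)$. All the products we use have total degree at most $2$. Undoing the rescaling therefore multiplies the costs by $O(t_4^{-2})$, which is how $G$ scales.

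\smallskip
\emph{Step 1: $z_1z_2$ has a representation by affine functions of cost $O(G/\theta')$.}
In this step let $x_4$ be whichever of $x_3,x_4$ is farther from $\{x_1,x_2\}$. Join $x_1$ to $x_2$, and each of $x_3,x_4$ to the nearer of $x_1,x_2$. The ordered edge lengths of this spanning tree dominate those of the minimum one. So the distance from $x_4$ to $\{x_1,x_2\}$ is at least the middle edge length, and the larger of $|x_4-x_1|,|x_4-x_2|$ is $\gtrsim1$.

Taking a gradient that bisects the smaller angle between the lines $x_4x_1$ and $x_4x_2$, we find an affine $w$ with
\begin{equation}\label{eq:w}
|\nabla w|=1,\quad w(x_4)=0,\quad|w(x_1)w(x_2)|\ge|x_1-x_4||x_2-x_4|/2.
\end{equation}
Then
\[
2w(x_1)w(x_2)\,z_1z_2=[w]^2-2w(x_3)\,z_3[w].
\]
The vectors of the basis dual to $\nu_a,\nu_b,\nu_e$ have lengths $O(1/\theta')$, each being an area $O(\theta)$ divided by the volume $\theta\theta'$. So $z_3=[\varphi]$ for an affine $\varphi$ whose gradient is $O(1/\theta')$ divided by the smallest edge length. This proves the claim.

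After undoing the rescaling, the bound $O(G/\theta')$ holds even if affine functions are measured by the norm $\|\varphi\|_t:=|\varphi(x_1)|/t+|\nabla\varphi|$ with $t=t_4$.

\smallskip
\emph{Step 2: $z_1z_2$ has a representation of cost $O(G/\theta^2)$.}
We first find affine functions $u,v$ with gradients $O(1/\theta)$ that send $o,a,b,e$ to
\[
(0,0),\quad(l_a,0),\quad(0,l_b),\quad(U,V),
\]
where $|U|,|V|\lesssim1$ and $(U,V)$ is at distance $\gtrsim l_e$ from the other three images.

Write $x-x_o=u_0(x)\nu_a+v(x)\nu_b+y(x)$ with $y(x)\perp\nu_a,\nu_b$. Let $y_e:=y(x_e)$ and $u:=u_0+i\langle y,y_e\rangle/|y_e|$. For some $i\in\{0,1,2,3\}$ the image of $e$ is at distance at least $|y_e|/2$ from the other three images. By the triangle inequality, its distance from the image of any other point $x_t$ is then $\gtrsim|x_e-x_t|\ge l_e$. Also $|U|,|V|\lesssim1$, since $\nu_e=\pm\nu_a+O(\theta)$.

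It now suffices to achieve cost $O(G)$ with polynomials in $u,v$. By symmetry assume $|U|\ge|V|$, and put $W:=\max(|V|,|U-l_a|)$. Then $|U|,W\gtrsim l_e$ and $|U|+W\ge l_a$, so $|U|W\gtrsim l_al_e$.

Both $uv$ and $u(u-l_a)$ vanish at $o,a,b$. So $z_e$ is given by a quadratic polynomial of norm $O(1/(|U|W))$. The identities
\begin{gather*}
z_a=([u]-Uz_e)/l_a,\qquad z_b=([v]-Vz_e)/l_b,\\
z_o=[1-u/l_a-v/l_b]+\bigl((U-l_a)/l_a+V/l_b\bigr)z_e
\end{gather*}
give quadratic polynomials of norms $O(1/(l_aW))$, $O(1/(l_bW))$, and $O(1/(l_al_b|U|))$. Thus every $z_t[1]$ has cost $O(G)$, and
\[
\Sigma:=z_az_b+z_az_e+z_bz_e=[1]^2/2-z_o[1]
\]
has cost $O(1/(l_al_b|U|))$.

Next, $z_az_e=[u]^2/(2l_aU)$. If $W=|V|$, use $z_bz_e=[v]^2/(2l_bV)$. Otherwise use
\[
l_b(U-l_a)\,z_bz_e=[u][v]-l_al_b\Sigma-l_a(V-l_b)\,z_az_e,
\]
whose right-hand side has cost $O(1/|U|)$. In both cases $z_az_e$ and $z_bz_e$ have cost $O(G)$. We obtain $z_az_b$ from $\Sigma$, and then each $z_oz_t$ from $z_t[1]$. So all six products have cost $O(G)$.

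\smallskip
\emph{Step 3: the other points.}
Multiply every polynomial of Step 2 by $\prod_{j\ge5}w_j$, where $w_j$ is as in \eqref{eq:w} with $x_j$ in place of $x_4$. The result represents $z_1z_2\prod_{j\ge5}w_j(x_1)w_j(x_2)$ on all $k$ points, and so
\begin{equation}\label{eq:first}
\cost\lesssim\frac G{\theta^2}\prod_{j\ge5}\frac1{|x_j-x_1||x_j-x_2|}.
\end{equation}

Alternatively, extend the representation of Step 1 one point at a time. Let $D_j\le t_j$ be the distance from $x_j$ to the affine span of $x_1,\dots,x_{j-1}$. On the first $j$ points, $z_j$ is given by an affine function that vanishes at $x_1$ and has gradient of length $1/D_j$. Replace each product $[\varphi][\varphi']$ by
\[
([\varphi]-\varphi(x_j)z_j)([\varphi']-\varphi'(x_j)z_j)
=[\varphi][\varphi']-\varphi(x_j)z_j[\varphi']-\varphi'(x_j)z_j[\varphi].
\]
Because $z_j^2=0$, only one factor $1/D_j$ appears. The norms $\|\cdot\|_t$ decrease in $t$, and $|\varphi(x_j)|\le t_j\|\varphi\|_{t_j}$. So the cost, now measured with $\|\cdot\|_{t_j}$, grows by a factor of at most $3t_j/D_j$. Hence
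\begin{equation}\label{eq:second}
\cost\lesssim\frac G{\theta'}\prod_{j\ge5}\frac{t_j}{D_j}.
\end{equation}

\smallskip
\emph{Step 4: integration.}
Multiplying \eqref{eq:first} and \eqref{eq:second},
\[
\cost^{2p}\lesssim G^{2p}\,\theta^{-2p}(\theta')^{-p}\prod_{j\ge5}\Bigl(D_j\min_{i=1,2}|x_j-x_i|\Bigr)^{-p}.
\]
Integrate over $x_k,\dots,x_5$ in this order. The affine span defining $D_j$ contains $x_1$ and $x_2$ and has codimension at least $d-k+2\ge d/2$. In polar coordinates centred at $x_i$, the radial and the angular integrals of $(D_j|x_j-x_i|)^{-p}$ are both $O(\ell)$. So each of these points contributes $O(\ell^2)$.

For the first four points, sum over the finitely many labelled trees and use polar coordinates for the three edges. The lengths contribute $O(\ell^2\eta^d)$, since $2p=d-2/\ell$. The integral of $(\theta')^{-p}$ over the directions $\nu_e$ within $O(\theta)$ of $\pm\nu_a$ is $O(\theta^{d-1-p})$, since $d/2<d-2$. What remains is at most a constant times
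\[
\int_0^1\theta^{d-1-3p}\,\theta^{d-2}\dd\theta,
\]
which is bounded because $3d/2<2d-2$.
\end{proof}

We can now count the bad bins. Fix a bin, and for dyadic $\rho\in[H,r]$ let $I_\rho$ be the $\rho$-cube containing it. The cubes $2I_\rho$ are nested. Since $J-1\ge2s$, the probability that the bin is crowded and $2I_H$ contains more than $J$ objects is
\[
\lesssim M^2H^{2d}(NH^d)^{J-1}\lesssim M^2H^{2d}(NH^d)^{2s}.
\]

Otherwise, for a crowded bin, let $\rho\le r$ be the largest scale at which $2I_\rho$ contains at most $J$ objects, and let $k\ge4$ be their number. Rescale $2I_\rho$ to $[-1,1]^d$. Multiplying the polynomials of a representation by $\chi_{I_\rho}$, which equals $1$ on the bin, turns it into a quadratic form in atoms. The moduli of its coefficients sum to at most $\rho^{-2s}$ times the cost. So, if the bin is bad, the $k$ objects can be ordered so that the first four lie in the bin and $\cost\ge\lambda\rho^{2s}$.

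Apply Lemma~\ref{lem:geometry} with $\eta=H/\rho$, integrate over $x_1$, and use Markov's inequality. As $(\lambda\rho^{2s})^{2/\ell}\lesssim1$, the volume of the set of such $k$-tuples in the original coordinates is
\[
\preceq\rho^{kd}\eta^{2d}(\lambda\rho^{2s})^{-d}\preceq H^{2d}\rho^{(k-2)d}(H/\rho)^{2sd}.
\]
There are $O(M^2N^{k-2})$ ways to choose the indices of the $k$ objects. If $\rho<r$, another $J+1-k$ objects must lie in $2I_{2\rho}$, which contributes a factor $O((N\rho^d)^{J+1-k})$. If $\rho=r$, this factor is of order $1$, and we may insert it too. So the probability that the bin is bad with given $\rho$ and $k$ is
\[
\preceq M^2H^{2d}(N\rho^d)^{J-1}(H/\rho)^{2sd}\lesssim M^2H^{2d}(NH^d)^{2s}.
\]
Summing over $k$, the $O(\ell)$ scales, and the $H^{-d}$ bins proves Lemma~\ref{lem:bad}. \qed

\end{document}
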